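# A Sharp Cutoff for Safe Squeezing and Safe Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe squeezing certifies that entries of an antisparse representation are saturated before the representation has been computed. We determine how many iterations this takes, over all safe tests and all solvers that access the dictionary through matrix–vector products. For an $m\times n$ Gaussian dictionary with $n$ proportional to $m$, let $pm$ be the asymptotic number of unsaturated entries. If only a bound on the norm of the dictionary is known, there is a cutoff at $2\log m/\log(1/p)$ iterations. Slightly earlier, no safe procedure certifies more than $O(\log m)$ entries. Slightly later, the GAP sphere test, run along a message-passing solver, certifies almost all saturated entries. A quantitative bound on the Kruskal rank moves the cutoff by a factor that we compute exactly. Through a new safe sphere it can halve the number of iterations, and no prior knowledge that is stable under small perturbations does better. The same results hold for safe screening of the Lasso.

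**Index terms.** Antisparse coding, safe squeezing, safe screening, oracle complexity, approximate message passing.

## I. Introduction

The solutions of many convex inverse problems lie on a low-dimensional face of a level set of the regularizer, and knowing this face would make them much cheaper to compute. Safe screening, introduced by El Ghaoui *et al.* [1] for the Lasso
$$\min_{x\in\mathbb R^n}\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1, \tag{1}$$
detects part of this structure by tests that never err. The tests can be repeated along the iterations of a solver [2], and the GAP sphere [3], [4] has become the standard way to build them. Elvira and Herzet [5] carried the principle over to the antisparse problem
$$\min_{x\in\mathbb R^n}\ P(x):=\tfrac12\|y-Ax\|^2+\lambda\|x\|_\infty. \tag{2}$$
Many entries of a solution of (2) are *saturated*, meaning that $|x_i|=\|x\|_\infty$. Their *safe squeezing* method certifies such entries and merges the corresponding columns. Box constraints are treated in [6].

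A safe test saves nothing until some entries pass it. Much work has therefore gone into smaller safe regions [7], [8] and into upper bounds on the time at which a given test succeeds [9]. These results leave open how early *any* safe test could succeed. They do not say whether the GAP sphere can be substantially improved, or whether the advantage of unsafe rules [10] is inherent.

We answer these questions for Gaussian dictionaries. Let $T_0=\log m/\log(1/p)$, where $pm$ is the asymptotic number of unsaturated entries.

- Predicting the status of 99% of the entries takes a number of iterations independent of $m$.
- Certifying even 1% of the saturated entries takes $(2+o(1))T_0$ iterations if only a bound on $\|A\|$ is known. At that time the GAP sphere certifies almost all of them. It is therefore optimal, including the leading constant.
- If submatrices with slightly more than $pm$ columns are known to have singular values of order at least $m^{-\alpha}$, the cutoff is $\min\{1+2\alpha,2\}\,T_0$. For $\alpha<1/2$ it is attained by a sphere whose radius is linear in the optimality residual.

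To our knowledge, these are the first iteration lower bounds that apply to all safe rules. The closest lower bounds concern approximation: query bounds for eigenvectors and linear regression [11], [12], and the statistical optimality of message passing for a fixed number of iterations [13], [14]. Certification behaves differently. After about $T_0$ iterations our solver already holds a dual point accurate enough for squeezing, and the remaining $T_0$ iterations are needed only to prove it. We show this by combining Gaussian conditioning [15], [16] with a resisting oracle in the spirit of [17].

The solver is a variant of approximate message passing [18], [16]. Its analysis uses a Gaussian decomposition like that of Li and Wei [19]. Their additive errors are of order about $m^{-1/3}$, whereas we need accuracy below $1/m$, so we work with increments of the iterates.

Section II fixes notation. Section III presents the model and the main results. Section IV describes the procedures that attain the cutoff, and Section V concludes. The proofs are in the appendices.

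## II. Notations

The columns of $A$ are $a_1,\dots,a_n$, and $A_S$ and $x_S$ are restrictions to an index set $S$. We write $\mathbb R^S$ for the vectors supported on $S$, $e_i$ for the canonical basis, and $\circ$ for the entrywise product. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\sigma_{\min}$ is the least singular value, and $P_U$ is the orthogonal projector onto $U$. Throughout, $Z\sim\mathcal N(0,1)$.

Limits are taken in probability as $m\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $m$ and may change from line to line.

## III. The cost of certifying saturation

### A. Working hypotheses

The entries of $A\in\mathbb R^{m\times n}$ are independent $\mathcal N(0,1/m)$ variables, and $n/m\to\rho>1$. The observation is deterministic with $\|y\|^2=m$. By conditioning and scaling, this covers observations independent of $A$. We take
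$$\lambda=\ell m,\qquad 0<\ell<\rho\sqrt{2/\pi}.$$
Thus $\lambda/\lambda_{\max}$ tends to an arbitrary number in $(0,1)$, where $\lambda_{\max}=\|A^\top y\|_1$.

Let $\Phi(f,w)=\max\{-w,\min\{f,w\}\}$ be the clipping map, and set
$$\pi(\theta)=\rho\,\mathbb P(|Z|<\theta),\qquad \varphi(\theta)=\rho\,\mathbb E(|Z|-\theta)_+,\qquad \mu(\theta)=\rho\,\mathbb E\,\Phi(Z,\theta)^2.$$
Then $\mu=\pi-\theta\varphi$, $\varphi'=-(\rho-\pi)$ and $\mu'=2\theta(\rho-\pi)$. On the interval where $\pi<1$ we have $1-\mu>\theta\varphi$. Hence $(1-\pi)\varphi/\sqrt{1-\mu}$ has a negative logarithmic derivative there, and it decreases from $\rho\sqrt{2/\pi}$ to $0$. From now on $\theta$ is the point where it equals $\ell$, and
$$p=\pi(\theta)\in(0,1),\qquad \tau=(1-\mu(\theta))^{-1/2},\qquad \bar w=\theta\tau. \tag{3}$$
Lemma 1 below shows that the solution of (2) has $(p+o(1))m$ unsaturated entries.

### B. Safe procedures

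A *procedure* knows $y$ and $\lambda$ and works in *rounds*. In each round it adaptively requests up to $b$ products $A^\top u$, and then up to $b$ products $Av$. All other computation is free. Usual first-order methods have *batch size* $b=1$ and make one round per iteration.

The procedure returns pairs $(i,s)$ with $s=\pm1$. It is *safe on a class $\mathcal K$* if, for every dictionary in $\mathcal K$, every value of its random seed and every returned pair, some minimizer of (2) satisfies $x_i=s\|x\|_\infty$. The class represents what is known about the dictionary. Safety is required on the whole class, while performance is measured on the Gaussian dictionary.

Fix $L>1+\sqrt\rho$ and $q\in(p,1)$. For $\kappa\ge0$ let
$$\mathcal K(\kappa)=\{A:\ \|A\|\le L,\ \ \sigma_{\min}(A_S)\ge\kappa\ \text{ whenever } 1\le|S|\le qm\}.$$
For $\kappa=0$ only the norm bound is known. For $\kappa>0$ the second condition is a quantitative version, at order $qm$, of the Kruskal rank hypothesis in [5]. Lemma 2 provides a constant $\kappa_0>0$ such that the Gaussian dictionary lies in $\mathcal K(2\kappa_0)$ w.h.p. For $\alpha\in[0,\infty]$ we put
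$$\mathcal K_\alpha=\mathcal K(\kappa_0m^{-\alpha}),\qquad T_\alpha=\min\{1+2\alpha,2\}\,\frac{\log m}{\log(1/p)}.$$

We recall the test of [5]. A vector $x^\star$ solves (2) if and only if $u^\star=y-Ax^\star$ and $z^\star=A^\top u^\star$ satisfy
$$\|z^\star\|_1\le\lambda,\qquad z^{\star\top}x^\star=\lambda w^\star,\qquad\text{where } w^\star=\|x^\star\|_\infty. \tag{4}$$
The vector $u^\star$ is the unique maximizer of $D(u)=y^\top u-\frac12\|u\|^2$ subject to $\|A^\top u\|_1\le\lambda$. If $\|u-u^\star\|\le r$, then (4) gives, for every minimizer,
$$|a_i^\top u|>Lr\quad\Longrightarrow\quad x_i^\star=\operatorname{sign}(a_i^\top u)\,w^\star. \tag{5}$$
Here $L$ serves as a bound on $\|a_i\|$. The GAP sphere has a dual feasible center $u$ and radius $r=\sqrt{2(P(x)-D(u))}$, for any $x$.

### C. A sharp cutoff

**Theorem 1.** *Fix $\alpha\in[0,\infty]$ and $\delta\in(0,1)$.*

*(i) Suppose a procedure is safe on $\mathcal K_\alpha$, has batch size $b=o(m/\log m)$, and makes at most $(1-\delta)T_\alpha$ rounds. Then w.h.p. it returns at most $2bT_\alpha$ entries.*

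*(ii) There is a procedure, safe on $\mathcal K_\alpha$ and with $b=1$, that makes at most $(1+\delta)T_\alpha$ rounds and returns all but $o(n)$ of the saturated entries. It applies test (5) to the iterates of Algorithm 1, using the GAP sphere if $\alpha\ge1/2$ and the sphere of Theorem 4 if $\alpha<1/2$.*

For $b=1$, the number of certifiable entries thus jumps from $O(\log m)$ to $(\rho-p+o(1))m$. Batches of nearly linear size do not move the cutoff. When $\alpha\ge1/2$, neither a finer safe region nor a different solver can improve on the GAP sphere by a constant factor.

The next result shows that other prior knowledge cannot gain more than the factor two separating $T_\infty$ from $T_0$.

**Theorem 2.** *Fix $\delta\in(0,1)$. Let $\mathcal K$ be any class that w.h.p. contains $A+E$ for every matrix $E$ of rank at most one with $\|E\|\le m^{-\delta/4}$. Then Theorem 1(i), with $\alpha=0$, holds for all procedures safe on $\mathcal K$.*

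This covers any family of bounds on the singular values of $A$ or of its submatrices, provided they hold with a fixed margin. Theorem 1(ii) is proved in Appendix C, and the lower bounds in Appendix D.

By (3), $\ell=(1-p)\tau\varphi(\theta)$, so $1/\log(1/p)$ is of order $\lambda_{\max}/\lambda$ for small penalties. This is consistent with the loss of efficiency observed for small $\lambda$ in [5].

### D. Safe screening for the Lasso

Consider (1) with the same $A$ and $y$ and a fixed $\lambda>0$. A procedure now returns indices. It is safe on $\mathcal K$ if, for every dictionary in $\mathcal K$ and every seed, each returned entry vanishes in some minimizer.

**Theorem 3.** *The Lasso solution has $(p+o(1))m$ nonzero entries, for a number $p\in(0,1)$ defined in Appendix E. With this $p$, Theorems 1 and 2 hold for (1), with "zero" in place of "saturated" and with the solver and tests of Appendix E. For $\alpha\ge1/2$ the cutoff is again attained by a GAP sphere.*

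## IV. Procedures attaining the cutoff

### A. A safe sphere with linear radius

The duality gap is of first order in the error in the optimality conditions, so the GAP radius scales as the square root of that error. A positive $\kappa$ removes the square root. The following result is deterministic.

**Theorem 4 (Residual sphere).** *Let $A\in\mathcal K(\kappa)$ with $0<\kappa\le L$. Let $x,z\in\mathbb R^n$ satisfy $\|z\|_1=\lambda$ and $z^\top x=\lambda\|x\|_\infty$, and suppose that $|z_j|\ge\eta>0$ for all but at most $qm$ indices. Put*
$$u=y-Ax,\qquad \epsilon=\|A^\top u-z\|,\qquad \Gamma=2+4L\sqrt n\,\|u\|/\lambda.$$
*If $4L(\sqrt n/\lambda+1/\eta)\,\epsilon\le\kappa$, then every minimizer satisfies*
$$\|u-u^\star\|\le\Gamma\epsilon/\kappa,\qquad \|x-x^\star\|\le\Gamma^2\epsilon/\kappa^2.$$

Given $L$ and $\kappa$, the hypothesis and the radius can be evaluated from the products $Ax$ and $A^\top u$. The proof, in Appendix A, combines a Bregman distance with restricted injectivity, as in the stability estimates of [20].

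### B. A message-passing solver

**Algorithm 1.** Start from $x^0=0$ and $r^0=\tau y$. For $t=0,1,\dots$:

1. Set $f^t=x^t+A^\top r^t$ and $\tau_t=\|r^t\|/\sqrt m$.
2. Let $w_t>0$ solve $\big(1-\pi(w/\tau_t)\big)\sum_i(|f_i^t|-w)_+=\lambda$, and set $p_t=\pi(w_t/\tau_t)$.
3. Set $x^{t+1}=\Phi(f^t,w_t)$ entrywise, and $z^t=(1-p_t)(f^t-x^{t+1})$.
4. Set $u^t=y-Ax^{t+1}$ and $r^{t+1}=u^t+p_tr^t$.

The left side of the equation in step 2 is strictly decreasing wherever it is positive, so there is at most one solution. If there is none, the procedure returns nothing. By construction, $\|z^t\|_1=\lambda$ and $z^{t\top}x^{t+1}=\lambda\|x^{t+1}\|_\infty$.

**Lemma 1.** *For every $p'\in(p,1)$ there is $C$ such that w.h.p., for all $t\le\log^2m$, the iterates are well defined, $w_t\le C$, $\|u^t\|\le C\sqrt m$, and*
$$\|A^\top u^t-z^t\|+\|x^{t+1}-x^\star\|+\|z^t-z^\star\|\le C\sqrt m\,(p')^{t/2}. \tag{6}$$
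*Let $X=\Phi(\tau Z,\bar w)$. For any sequence $t\le\log^2m$, the empirical law of the pairs $(x_i^{t+1},z_i^t)$ tends to that of $(X,(1-p)(\tau Z-X))$. The same holds for $(x_i^\star,z_i^\star)$. Moreover $w^\star\to\bar w$, and $x^\star$ has $(p+o(1))m$ unsaturated entries.*

The rate $\sqrt p$ is that of the heavy-ball method for an $m\times pm$ Gaussian least-squares problem [21].

Lemma 1 also shows how much safety costs. For a large fixed $t$, the saturation patterns of $x^{t+1}$ and $x^\star$ differ on an arbitrarily small fraction of the entries. After $(1+\delta)T_0$ rounds we even have $\|u^t-u^\star\|=o(1)$. Yet a procedure that knows only $L$ must wait until about $2T_0$.

## V. Conclusions

On Gaussian dictionaries, safe squeezing and safe Lasso screening have a sharp cutoff, whose location is set by the number of unsaturated or nonzero entries. The GAP sphere attains it when only the norm of the dictionary is known. Stable prior knowledge is worth at most a factor two, and the residual sphere realizes this gain.

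The results are asymptotic and concern procedures that never err and that access the dictionary through products. They do not cover tests that may fail with small probability, exact side information such as the column norms, or structured dictionaries.

## Appendix A. Proof of Theorem 4

Put $w=\|x\|_\infty$, $\Delta=x^\star-x$, $e=A^\top u-z$, and $h=\|A\Delta\|=\|u-u^\star\|$. With $s_j=\operatorname{sign}z_j$, let
$$B=\lambda w^\star-z^\top x^\star=\sum_j|z_j|(w^\star-s_jx_j^\star)\ge0.$$
We have $(A^\top u-z^\star)^\top\Delta=h^2$ and $(z^\star-z)^\top\Delta=B+(\lambda w-z^{\star\top}x)\ge B$. Hence
$$h^2+B\le e^\top\Delta\le\epsilon\|\Delta\|. \tag{7}$$
Also $\lambda(w^\star-w)=u^\top A\Delta+B-e^\top\Delta$, so (7) gives $\lambda|w^\star-w|\le\|u\|h+\epsilon\|\Delta\|$.

Let $M=\{j:|z_j|\ge\eta\}$. For $j\in M$ we have $x_j=s_jw$, and thus $|\Delta_j|\le|w^\star-w|+(w^\star-s_jx^\star_j)$. It follows that
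$$\|\Delta_M\|\le\sqrt n\,|w^\star-w|+\frac B\eta\le\frac{\sqrt n\|u\|}{\lambda}h+\Big(\frac{\sqrt n}\lambda+\frac1\eta\Big)\epsilon\|\Delta\|.$$
Since $|M^c|\le qm$, we have $\kappa\|\Delta_{M^c}\|\le h+L\|\Delta_M\|$. Therefore
$$\kappa\|\Delta\|\le h+2L\|\Delta_M\|\le\tfrac12\Gamma h+\tfrac12\kappa\|\Delta\|.$$
So $\|\Delta\|\le\Gamma h/\kappa$, and (7) yields $h\le\Gamma\epsilon/\kappa$. ∎

## Appendix B. Gaussian tools

### A. Singular values

Let $Y$ be an $N\times k$ standard Gaussian matrix, with $N\ge k\ge2$. We use two published bounds, [22, Th. II.13] and [23, Prop. A.3]. For $s>0$,
$$\mathbb P\big(\text{some singular value of }Y\text{ differs from }\sqrt N\text{ by more than }\sqrt k+s\big)\le2e^{-s^2/2}, \tag{8}$$
$$\mathbb P\big(\sigma_{\min}(Y)\le s\sqrt N\big)\le\Big(\frac{esN}{N-k+1}\Big)^{N-k+1}. \tag{9}$$
The case $k=1$ is handled by adding a column. If $N\le Cm$ and $N-k\ge cm$, then (9) with a small constant $s$ withstands a union bound over $e^{O(m)}$ events.

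**Lemma 2.** *There is $\kappa_0>0$ such that w.h.p. the following holds. Let $A^{(j)}$ be $A$ with any one row deleted, let $|S|\le(1+q)m/2$, and let $\sigma\in\{-1,0,1\}^n$. Then $\|A^{(j)}x\|\ge2\kappa_0\|x\|$ for all $x\in\mathbb R^S+\mathbb R\sigma$. Moreover $\|A\|\le1+\sqrt\rho+o(1)$.*

*Proof.* Apply (9) to each of the at most $m6^n$ choices, and (8) to $A^\top$. ∎

### B. What a procedure observes

Consider $t$ rounds with $bt=o(m)$. By orthogonalizing and padding, we may assume that each round contains exactly $b$ left queries $u$ and $b$ right queries $v$, and that the queries of each kind are orthonormal. Let $U$ and $V$ be their spans.

For a left query $u$, let $\tilde g_u$ be the component of $A^\top u$ orthogonal to the earlier right queries. For a right query $v$, let $\tilde h_v$ be the component of $Av$ orthogonal to the earlier left queries. Put $G=\sum_u\tilde g_uu^\top$ and $H=\sum_v\tilde h_vv^\top$. Removing one query direction at a time gives
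$$A=G^\top+H+P_{U^\perp}AP_{V^\perp}. \tag{10}$$
In the next lemma and in Appendix C, we use the normalized notation $\langle v,v'\rangle=v^\top v'/m$ and $|v|=\|v\|/\sqrt m$ for vectors.

**Lemma 3.** *There are vectors $g_u\sim\mathcal N(0,I_n/m)$ and $h_v\sim\mathcal N(0,I_m/m)$, each independent of everything that precedes it, whose components orthogonal to the earlier queries of the other kind are $\tilde g_u$ and $\tilde h_v$. Moreover:*

*(a) The matrices with columns $g_u-\tilde g_u$ and $h_v-\tilde h_v$ have norm $o(1)$. Also $\|G^\top G-P_U\|+\|H^\top H-P_V\|=o(1)$.*

*(b) Uniformly over $r_1,r_2,r_3\in U$ with $|r_k|\le1$, the empirical law of the rows of $[Gr_1,Gr_2,Gr_3]$ is within $o(1)$, in the Wasserstein distance $W_2$, of the centered Gaussian law with covariance $(\langle r_k,r_l\rangle)_{k,l}$.*

*Proof.* Given the past, the block of $A$ orthogonal to all previous queries has independent $\mathcal N(0,1/m)$ entries in orthonormal bases. This follows by induction, since a query reveals one row or column of that block. We obtain $g_u$ and $h_v$ by adding independent Gaussian coordinates along the earlier queries.

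The added coordinates fill a fixed part of a $bt\times bt$ Gaussian array. By Jensen's inequality, the resulting matrix has expected norm $O(\sqrt{bt/m})$. With (8), this proves (a).

For (b), let $Y$ have columns $\sqrt m\,g_u$. For a fixed matrix $O$ with three orthonormal columns, consider the $W_2$ distance between the empirical law of the rows of $YO$ and $\mathcal N(0,I_3)$. It has mean $o(1)$ and is $n^{-1/2}$-Lipschitz in $Y$. It therefore exceeds its mean by $\varepsilon$ with probability at most $e^{-n\varepsilon^2/2}$. The matrices $O$ have an $\varepsilon$-net of size $e^{o(m)}$, and $\|Y\|\le2\sqrt n$ w.h.p. A union bound and (a) prove the claim for orthonormal triples. General triples are bounded linear images of these. ∎

## Appendix C. Proof of Lemma 1 and Theorem 1(ii)

### A. Identities

Apply Lemma 3 to $\lfloor\log^2m\rfloor+3$ rounds of Algorithm 1. The first query is proportional to $y$, so $H^\top y=0$. Put $d^t=r^t-y+Hx^t$. By (10),
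$$d^{t+1}=p_tr^t-G^\top x^{t+1}\in U, \tag{11}$$
$$f^t-Gr^t=x^t+H^\top r^t=H^\top d^t+(P_V-H^\top H)x^t. \tag{12}$$
We write $\Delta$ for a forward difference in $t$, so that $\Delta r^t=r^{t+1}-r^t$.

Below, $\pi',\varphi,\mu,\mu'$ are evaluated at $\theta$, and $\Phi$ and its derivatives at $(Z,\theta)$. Gaussian integration by parts gives $\rho\,\mathbb E[Z\Phi(sZ,w)]=s\,\pi(w/s)$ for all $s,w>0$. From this identity and its derivatives,
$$\rho\,\mathbb E[Z\Phi]=\rho\,\mathbb E[\partial_1\Phi]=p,\qquad \rho\,\mathbb E[Z^2\partial_1\Phi]=p-\theta\pi',\qquad \rho\,\mathbb E[Z\partial_2\Phi]=\pi'. \tag{13}$$
Let $p_*=\rho\,\mathbb E[Z\Phi\,\partial_1\Phi]$. Since $Z\Phi\ge0$ and $\partial_1\Phi\in\{0,1\}$, we have $0\le p_*\le p$. Finally, $\rho\,\mathbb E[\Phi\,\partial_2\Phi]=\mu'/2$, and the homogeneity of $\Phi$ gives $p_*+\theta\mu'/2=\mu$.

### B. The first iterations

We claim that $\tau_t=\tau+o(1)$ and $|f^t-Gr^t|=o(1)$ for each fixed $t$. This holds for $t=0$. If it holds for $t$, then Lemma 3(b) shows that the empirical law of $f^t$ tends to $\mathcal N(0,\tau^2)$ in $W_2$. By monotonicity in step 2 and by (3), $w_t\to\bar w$ and $p_t\to p$.

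Lemma 3(b) and (13) then give $|G^\top x^{t+1}-pr^t|=o(1)$, so $|d^{t+1}|=o(1)$ by (11). Consequently
$$\tau_{t+1}^2=1+|x^{t+1}|^2+o(1)=1+\tau^2\mu+o(1)=\tau^2+o(1),$$
and (12) completes the induction.

If $Z,Z'$ are jointly Gaussian standard variables with correlation $\varrho$ and $\phi$ is Lipschitz, then
$$\mathbb E(\phi(Z)-\phi(Z'))^2\le\mathbb E[\phi'(Z)^2]\,\mathbb E(Z-Z')^2.$$
This follows from the Hermite expansion and $1-\varrho^k\le k(1-\varrho)$. With Lemma 3 it gives $|\Delta r^{t+1}|=|\Delta x^{t+1}|+o(1)\le\sqrt p\,|\Delta r^t|+o(1)$. Thus, for each fixed $t\ge1$,
$$|d^t|=o(1),\qquad \tau_t=\tau+o(1),\qquad |\Delta r^t|\le2\tau p^{t/2}+o(1). \tag{14}$$

### C. Contraction of the increments

Take a small $\varepsilon>0$ and a constant $t_0\ge1$, and put $\bar r=r^{t_0}/\tau_{t_0}$. Call $t\ge t_0$ *regular* if $|d^t|\le\varepsilon$ and $|r^t-\tau\bar r|\le\varepsilon$. Define
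$$R_t=|\Delta r^t|,\qquad \chi_t=\langle\bar r,\Delta r^t\rangle,\qquad E_t=|\Delta d^t|,\qquad F_t=\big|\Delta d^t-\langle\bar r,\Delta d^t\rangle\bar r\big|.$$
The symbol $\iota$ denotes a scalar, vector or operator that is arbitrarily small, uniformly in $t$, when $\varepsilon$ is small and $m$ is large. We write $\approx$ for equality up to $\iota(R_t+E_t)$. Constants in (15)–(19) do not depend on $\varepsilon$ or $t_0$.

Suppose that $t$ and $t+1$ are regular. The definition of $d^t$ gives $|x^t|,|x^{t+1}|\le C$ and $|\Delta x^t|\le2(R_t+E_t)$. By (12), both $f^t$ and $f^{t+1}$ equal $\tau G\bar r+\iota$. Hence $w_t$ and $w_{t+1}$ exist and equal $\bar w+\iota$. We also have
$$H^\top\bar r=-x^{t+1}/\tau+\iota,\qquad \Delta f^t\approx G\Delta r^t+H^\top\Delta d^t,\qquad \Delta\tau_t\approx\chi_t. \tag{15}$$

Integrating along the segment from $(f^t,w_t)$ to $(f^{t+1},w_{t+1})$ gives
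$$\Delta x^{t+1}=\Lambda\,\Delta f^t+s\,\Delta w_t.$$
Here the diagonal matrix $\Lambda$ holds the averages of $\partial_1\Phi$, which lie in $[0,1]$. The vector $s$ holds the averages of $\partial_2\Phi$, which lie in $[-1,1]$. Outside $\iota m$ coordinates, these averages equal the derivatives at $((G\bar r)_i,\theta)$. By Lemma 3(b), any $\iota m$ coordinates carry only a fraction $\iota$ of the norm of $Gv$, uniformly over $v\in U$. Lemma 3(b) and (13) therefore give
$$\begin{aligned}
G^\top\Lambda G&=pP_U-\theta\pi'\,\bar r\langle\bar r,\cdot\rangle+\iota,&\qquad G^\top s&=\pi'\bar r+\iota,\\
G^\top\Lambda x^{t+1}&=\tau p_*\bar r+\iota,&\qquad \langle x^{t+1},s\rangle&=\tau\mu'/2+\iota.
\end{aligned} \tag{16}$$
Since $\Lambda^2\preceq\Lambda$, the first relation implies
$$|\Lambda Gv|\le(\sqrt p+\iota)|v|\qquad\text{for } v\in U,\ v\perp\bar r. \tag{17}$$

*The threshold.* Let $\psi=\Delta w_t-\theta\chi_t$ and $k_t=m^{-1}\sum_i(|f_i^t|-w_t)_+=\tau\varphi+\iota$. Note that $\pi'=\varphi+\theta(\rho-p)$. Up to errors $\iota(R_t+E_t+|\Delta w_t|)$, we have $\tau\Delta p_t=\pi'\psi$ and
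$$\Delta k_t=\langle s,\Delta f^t\rangle-(\rho-p)\Delta w_t=\varphi\chi_t-(\rho-p)\psi+O(E_t).$$
Step 2 gives $(1-p_{t+1})\Delta k_t=k_t\Delta p_t$. Solving for $\psi$ shows first that $|\Delta w_t|\le C(R_t+E_t)$, and then that
$$\psi\approx\gamma\chi_t+O(E_t),\qquad\text{with}\quad 0\le\gamma\mu'/2\le\theta\varphi. \tag{18}$$
Explicitly, $\gamma=(1-p)\varphi/\big((1-p)(\rho-p)+\varphi\pi'\big)$.

*The error $d^t$.* We have $\Delta(p_tr^t)\approx p\Delta r^t+\pi'\psi\bar r$. By (15) and (16),
$$G^\top\Delta x^{t+1}\approx p\Delta r^t+\pi'\psi\bar r+G^\top\Lambda H^\top\Delta d^t.$$
So (11) gives $\Delta d^{t+1}\approx-G^\top\Lambda H^\top\Delta d^t$. This operator is bounded and maps $\bar r$ to $p_*\bar r+\iota$. When followed by the projection orthogonal to $\bar r$, it has norm at most $\sqrt p+\iota$, by (17).

*The residual.* We have $\Delta r^{t+1}=\Delta d^{t+1}-H\Delta x^{t+1}$. By (15), (16) and (18),
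$$\chi_{t+1}\approx p_*\chi_t+\tfrac12\mu'\Delta w_t+O(E_t)\approx(\mu+\gamma\mu'/2)\chi_t+O(E_t).$$
The coefficient of $\chi_t$ lies in $[0,p]$, because $\mu+\theta\varphi=p$. We bound $R_{t+1}$ by applying (17) to $\Delta r^t-\chi_t\bar r$. Altogether, up to errors $\iota(R_t+E_t)$,
$$\begin{aligned}
F_{t+1}&\le\sqrt p\,F_t,&\qquad E_{t+1}&\le pE_t+CF_t,\\
|\chi_{t+1}|&\le p|\chi_t|+CE_t,&\qquad R_{t+1}&\le\sqrt p\,R_t+C(|\chi_t|+E_t).
\end{aligned} \tag{19}$$

This system is triangular. Put $\Psi_t=R_t+\beta|\chi_t|+\beta^2E_t+\beta^3F_t$. Choosing $\beta$ large and then $\varepsilon$ small gives $\Psi_{t+1}\le\sqrt{p'}\,\Psi_t$.

By (14), we can choose $t_0$ so that w.h.p. $\Psi_{t_0}\le(1-\sqrt{p'})\varepsilon/2$. The increments then sum to at most $\varepsilon/2$, so by induction all later indices are regular. Hence the increments of $r^t,x^t,f^t,w_t$ and $p_t$ are all $O((p')^{t/2})$.

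### D. End of the proof of Lemma 1

The definitions give
$$A^\top u^t-z^t=A^\top\Delta r^t+(1-p_t)\Delta x^t,$$
which bounds the first term of (6). The limit laws hold for each fixed $t$, and they extend to growing $t$ because the increments are summable.

Since $q>p$, there is thus a constant $\eta>0$ such that w.h.p. $|z^t_j|\ge\eta$ for all but $qm$ indices. Apply Theorem 4 with $\kappa=\kappa_0$ at $t=\lfloor\log^2m\rfloor$. At that time $\|x^{t+1}-x^\star\|$ and $\|z^t-z^\star\|$ are $O(\sqrt m\,(p')^{t/2})=o(1)$. This gives $w^\star\to\bar w$ and the limit law of $(x^\star,z^\star)$. Summing the increments gives the rest of (6).

Finally, entries with $|x_i^\star|\le\bar w-\eta$ are unsaturated w.h.p., and entries with $|z_i^\star|\ge\eta$ are saturated. Letting $\eta\to0$ in the limit law gives the count $(p+o(1))m$. ∎

### E. Proof of Theorem 1(ii)

The vector $A^\top u^t$ is known after $t+2$ rounds. Take $t=\lfloor(1+\delta)T_\alpha\rfloor-2$ and $p'$ close to $p$. By (6), the residual $e=A^\top u^t-z^t$ satisfies
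$$\|e\|\le m^{-\min\{\alpha,1/2\}-\delta/4}\quad\text{w.h.p.} \tag{20}$$
If $\alpha<1/2$, the hypothesis of Theorem 4 holds w.h.p., with $\Gamma=O(1)$ and radius $o(1)$. The procedure checks this hypothesis and returns nothing if it fails.

If $\alpha\ge1/2$, use the dual point $\beta u^t$ with $\beta=\lambda/\|A^\top u^t\|_1=1+O(\|e\|_1/m)$. The duality gap is
$$\tfrac12(1-\beta)^2\|u^t\|^2+(1-\beta)\lambda w_t-\beta e^\top x^{t+1}=O(\|e\|_1)=O(\sqrt n\,\|e\|)=o(1).$$

In both cases the radius $r$ is $o(1)$, and (5) detects every entry with $|z^\star_i|>2Lr$. By Lemma 1 there are $(\rho-p+o(1))m$ such entries. ∎

## Appendix D. Proof of Theorem 1(i) and Theorem 2

The classes $\mathcal K_\alpha$ grow with $\alpha$, and $T_\alpha$ is constant for $\alpha\ge1/2$. We may therefore assume $\alpha\le1/2$. We also fix the seed of the procedure. For all but a few entries, we construct a dictionary in the class that gives the same answers and for which squeezing that entry is wrong.

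### A. Two properties of the solution

**Lemma 4.** *W.h.p. the minimizer is unique, $z_i^\star\ne0$ for every saturated entry, and $\|z^\star\|_\infty\le C\sqrt{\log m}$.*

*Proof.* W.h.p. $w^\star>0$, so $\|z^\star\|_1=\lambda$ and $u^\star\neq0$. The set $I=\{j:z_j^\star=0\}$ then has fewer than $m$ elements almost surely. Put $\bar a=\sum_{j\notin I}\operatorname{sign}(z^\star_j)a_j$. Every minimizer solves the linear system
$$u^\star=y-A_Ix_I^\star-\bar aw^\star,\qquad A_I^\top u^\star=0,\qquad \bar a^\top u^\star=\lambda.$$
For each fixed $I$ and fixed signs, $[A_I,\bar a]$ has full column rank almost surely, so the system has a unique solution. For $i\in I$, multiplying $a_i$ by a positive number divides $x^\star_i$ by that number and leaves $w^\star$ unchanged. Hence $|x_i^\star|=w^\star>0$ has probability zero. A finite union proves the first two claims.

Let $u^{(i)}$ be the dual solution when column $i$ is removed. It is independent of $a_i$ and has norm at most $\sqrt m$. So w.h.p. $c_i:=|a_i^\top u^{(i)}|\le2\sqrt{\log n}$ for all $i$. The point $u^\star$ is feasible for the reduced dual problem, and $\lambda u^{(i)}/(\lambda+c_i)$ is feasible for the full one. By strong concavity,
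$$\tfrac12\|u^\star-u^{(i)}\|^2\le D(u^{(i)})-D(u^\star)\le D(u^{(i)})-D\Big(\frac{\lambda u^{(i)}}{\lambda+c_i}\Big)\le\frac{c_i}{\ell}.$$
Thus $|z_i^\star|\le c_i+L\sqrt{2c_i/\ell}$. ∎

### B. The queries stay away from the kernel of the unsaturated columns

**Lemma 5.** *Let $\omega=m^{\delta/3-\alpha}$. There are constants $\eta>0$ and $t_0\ge1$ with the following property. Suppose a procedure starts with $t_0$ rounds of Algorithm 1 and makes $t\le t_0+(1-\delta)T_\alpha$ rounds in all, with $bt=o(m)$. Put $S=\{j:|x_j^\star|\le w^\star-\eta\}$. Then w.h.p. $|S|\ge pm/2$ and*
$$\|A_S^\top u\|_1\ge\omega\|u\|\qquad\text{for all }u\in U. \tag{21}$$

*Proof.* Since $p^{(1-\delta)T_\alpha/2}\ge m^{-1/2-\alpha+\delta/2}$, we can choose $\beta<\sqrt p$ with $\beta^{(1-\delta)T_\alpha}\ge m^{-1/2-\alpha+2\delta/5}$. Let $\varepsilon>0$ be small and set
$$S_0=\{j:|x_j^{t_0}|\le\bar w-3\eta\},\qquad S_1=\{j\in S_0:|x_j^\star-x_j^{t_0}|\le\eta\}.$$
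By Lemma 1, for $\eta$ small and then $t_0$ large, w.h.p. $|S_0|\ge(p-\varepsilon)m$, $|S_0\setminus S_1|\le\varepsilon m$ and $S_1\subseteq S$. Let $\mathcal F$ be the family of sets obtained by removing at most $2\varepsilon m$ elements from $S_0$.

Let $W_k$ be the span of the vectors $g_u$ and the right queries from rounds before $k$. Let $Y_k$ be the matrix of the vectors $g_u$ from rounds $k,\dots,t$. We claim that w.h.p., for all $k\le t$, all $S'\in\mathcal F$ and all vectors $\xi$,
$$\min_{v\in W_k}\|(Y_k\xi-v)_{S'}\|\ge\beta_k\|\xi\|. \tag{22}$$
Here $\beta_k=(\beta+\sqrt p)/2$ for $k>t_0$, and $\beta_k$ is a small positive constant for $k\le t_0$.

To see this, condition on the rounds before $k$ and fix $S'$. The best constant in (22) is the least singular value of a matrix with independent $\mathcal N(0,1/m)$ entries, at least $|S'|-2bt$ rows and at most $bt$ columns.

- If $k>t_0$, the family $\mathcal F$ is already determined and has at most $\exp(C\varepsilon\log(1/\varepsilon)m)$ members. Bound (8) gives the claim for small $\varepsilon$.
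- If $k\le t_0$, use (9) and a union bound over all sets of size at least $pm/2$.

The failure probabilities are exponentially small, so they can be summed over $k$.

Now let $\hat u\in U$ be a unit vector. Obtain $S'\in\mathcal F$ from $S_1$ by removing the $\lfloor\varepsilon m\rfloor$ indices with largest $|a_j^\top\hat u|$. Then
$$\|A_{S'}^\top\hat u\|\le\|A_S^\top\hat u\|_1/\sqrt{\varepsilon m}.$$
Let $\sigma_k$ be the norm of the component of $\hat u$ along the left queries of rounds $k,\dots,t$. Thus $\sigma_1=1$ and $\sigma_{t+1}=0$. By (10),
$$A^\top\hat u=\sum_u(u^\top\hat u)\,\tilde g_u+\sum_v(\tilde h_v^\top\hat u)\,v.$$
The terms from rounds before $k$ lie in $W_k$. The remaining $\tilde h_v$ are orthogonal to all left queries of rounds up to $k$, so their terms have total norm at most $\|H\|\sigma_{k+1}$. Lemma 3(a) and (22) give
$$(\beta_k-o(1))\,\sigma_k\le\|A_{S'}^\top\hat u\|+\sigma_{k+1}.$$
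Iterating yields $t\,\|A_{S'}^\top\hat u\|\ge c\,\beta^{t-t_0}$. Hence $\|A_S^\top\hat u\|_1\ge c\,m^{2\delta/5-\alpha}/t\ge\omega$ for large $m$. ∎

We let the given procedure start with these $t_0$ additional rounds and leave its output unchanged. In particular, $y\in U$. We work on the event where the conclusions of the lemmas hold and $A$ belongs to the class. The rest of the argument is deterministic.

### C. Reversing one multiplier

Let $\Pi$ be the orthogonal projector onto $\{z^\star\circ v:\ v\in V+\mathbb Rx^\star\}$. Its trace is at most $bt+1$. So at most $2bt+2\le2bT_\alpha$ indices satisfy $\Pi_{ii}\ge1/2$. We show that no other index is returned.

Put $s=\operatorname{sign}(z^\star)$, and suppose that an index $i$ with $\Pi_{ii}<1/2$ is returned. By safety and Lemma 4, $z_i^\star\ne0$ and the returned sign is $s_i$. Define
$$h=-2\,z^\star\circ(I-\Pi)e_i,\qquad z'=z^\star+h.$$
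Then
$$h\perp V,\qquad h\perp x^\star,\qquad h_S=0,\qquad \|h\|\le C\sqrt{\log m}. \tag{23}$$
For $j\ne i$ we have $\Pi_{ji}^2\le\Pi_{ii}-\Pi_{ii}^2\le1/4$, so $s_jz'_j=|z'_j|$. On the other hand, $s_iz_i'=|z_i^\star|(2\Pi_{ii}-1)<0$. Since $w^\star s^\top h=x^{\star\top}h=0$, we obtain $s^\top z'=\lambda<\|z'\|_1$.

It now suffices to find a dictionary $A'$ in the class and a vector $x'$ such that:

1. $A'v=Av$ for $v\in V$, and $A'^\top u=A^\top u$ for $u\in U$;
2. $x'_j=s_j\|x'\|_\infty$ whenever $s_j\ne0$;
3. $A'^\top(y-A'x')=z'$.

Indeed, let $P'$ be the objective for $A'$. Any $x$ with $x_i=s_i\|x\|_\infty$ satisfies $z'^\top x\le\lambda\|x\|_\infty$, with equality at $x'$. By convexity and condition 3,
$$P'(x)-P'(x')\ge-z'^\top(x-x')+\lambda\|x\|_\infty-\lambda\|x'\|_\infty\ge0.$$
But $x'$ is not a minimizer, because $\|z'\|_1>\lambda$. So no minimizer for $A'$ has $x_i=s_i\|x\|_\infty$. By condition 1 the procedure also returns $(i,s_i)$ on $A'$, which contradicts safety.

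### D. The case $\alpha=0$ and Theorem 2

Let $u_\perp=P_{U^\perp}u^\star$. Since $A_S^\top u^\star=0$, (21) gives
$$\omega\|P_Uu^\star\|\le\|A_S^\top u_\perp\|_1\le L\sqrt n\,\|u_\perp\|.$$
Also $\|u^\star\|\ge\lambda/(L\sqrt n)\ge c\sqrt m$. Hence $\|u_\perp\|\ge c\,m^{\delta/3}$. Take
$$x'=x^\star,\qquad A'=A+\frac{u_\perp h^\top}{\|u_\perp\|^2}.$$
Conditions 1–3 follow from (23), and $\|A'-A\|\le m^{-\delta/4}$ for large $m$. This proves Theorem 2. By Lemma 2, it includes Theorem 1(i) for $\alpha=0$. ∎

### E. The case $0<\alpha\le1/2$

Now $u_\perp$ may be very small. We therefore move the primal solution in a direction that the queries cannot see, and make $A'$ nearly singular in that direction. Put
$$N=m^{\min\{\alpha,\delta/6\}/2},\qquad \varepsilon=\frac{N^2}{\lambda w^\star},\qquad \vartheta=\frac\eta2\,m^{\alpha-1/2}.$$

*Three auxiliary vectors.* By (21) and the duality between $\ell_1$ and $\ell_\infty$, there is $\xi\in\mathbb R^S$ with
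$$P_UA\xi=\varepsilon P_UAx^\star,\qquad \|\xi\|_\infty\le\frac{\varepsilon\|Ax^\star\|}{\omega}\le\frac{CN^2}{\omega\sqrt m}=o(\vartheta).$$

Next, consider the polytope of vectors in $\mathbb R^S$ that have sup norm at most $\vartheta$ and are orthogonal to $V$, $A^\top U$, $x^\star$, $z^\star$ and $\xi$. Let $\zeta$ be one of its vertices. Then $|\zeta_j|=\vartheta$ on $S$, outside a set $S_2$ of at most $2bt+3$ indices. In particular, $\|\zeta\|$ is of order $m^\alpha$.

Finally, the space $U+AV+\mathbb RAx^\star$ has dimension $o(m)$, so some coordinate vector $e_k$ has a projection of norm $o(1)$ onto it. There is thus a unit vector $\nu$ orthogonal to this space with $\|\nu-e_k\|=o(1)$. As $y\in U$, we also have $\nu\perp u^\star$.

*The new dictionary.* Define
$$d=\xi+\zeta-\varepsilon x^\star,\qquad x'=x^\star+d,\qquad J=I-\frac{d\zeta^\top}{\|\zeta\|^2},$$
$$A'=(I-\nu\nu^\top)AJ+\nu\Big(\frac hN-\frac{N\zeta}{\|\zeta\|^2}\Big)^{\!\top}. \tag{24}$$
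By construction $P_UAd=0$, $z^{\star\top}d=-N^2$ and $Jd=0$, and $J$ fixes $V$ and $x^\star$. Condition 1 follows.

Off $S$ we have $x'=(1-\varepsilon)x^\star$. On $S$,
$$|x'_j|\le(1-\varepsilon)(w^\star-\eta)+\eta/2+o(1)<(1-\varepsilon)w^\star.$$
This gives condition 2.

Since $h^\top x'=0$ and $\zeta^\top x'=\|\zeta\|^2$, we have $y-A'x'=u^\star+N\nu$. Condition 3 follows from
$$A'^\top(u^\star+N\nu)=J^\top z^\star+h-\frac{N^2\zeta}{\|\zeta\|^2}=z^\star+h.$$

*Membership in $\mathcal K_\alpha$.* The ratios $\|d-\zeta\|/\|\zeta\|$, $\|h\|/N$ and $N/\|\zeta\|$ tend to zero. So $\|J\|\le1+o(1)$ and $\|A'\|\le\|A\|+o(1)\le L$.

Let $x$ be supported on a set $S_3$ of size at most $qm$. Put $\gamma=\zeta^\top x/\|\zeta\|^2$ and $\tilde x=x-\gamma(\xi+\zeta)$. Outside $S_2\cup S_3$, the entries of $\tilde x$ are $-\gamma\vartheta\operatorname{sign}(\zeta_j)(1+o(1))$, uniformly in $j$. Hence $\tilde x$ is within $o(\|\tilde x\|)$ of a subspace covered by Lemma 2. Since $\nu$ is close to $e_k$, this gives
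$$\|(I-\nu\nu^\top)A\tilde x\|\ge\kappa_0\|\tilde x\|.$$
We have $Jx=\tilde x+\gamma\varepsilon x^\star$, with $\varepsilon\|x^\star\|=o(N)$. We also have $h^\top x=h^\top\tilde x$. The components of $A'x$ orthogonal and parallel to $\nu$ therefore give
$$\kappa_0\|\tilde x\|\le\|A'x\|+o(N|\gamma|),\qquad N|\gamma|\le\|A'x\|+o(\|\tilde x\|).$$
Thus $\|\tilde x\|+N|\gamma|\le C\|A'x\|$, and
$$\|x\|\le\|\tilde x\|+Cm^\alpha|\gamma|\le C\frac{m^\alpha}{N}\|A'x\|.$$
As $N\to\infty$, we conclude that $A'\in\mathcal K_\alpha$ for large $m$. ∎

## Appendix E. Proof of Theorem 3

We list the changes to the preceding proofs. For (1), the optimality conditions are $\|z^\star\|_\infty\le\lambda$ and $z^{\star\top}x^\star=\lambda\|x^\star\|_1$. The sphere test returns $i$ when $|a_i^\top u|+Lr<\lambda$.

### A. Parameters and solver

Let $\Phi(f,w)=\operatorname{sign}(f)(|f|-w)_+$ and $\pi(\theta)=\rho\,\mathbb P(|Z|>\theta)$. Define $\varphi$ and $\mu$ by the same formulas as before. Again $\mu=\pi-\theta\varphi$, and now $\mu'=-2\varphi$. Where $\pi<1$, the function $\theta(1-\pi)/\sqrt{1-\mu}$ increases from $0$ to $\infty$, since $1-\mu>\theta\varphi$. Let $\theta$ be the point where it equals $\lambda$, and define $p,\tau,\bar w$ by (3).

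Step 2 of Algorithm 1 becomes $w(1-\pi(w/\tau_t))=\lambda$, so that $z^t\in\lambda\,\partial\|x^{t+1}\|_1$. In the contraction argument, only the derivation of (18) changes. Differencing step 2 gives $(1-p)\Delta w_t\approx\theta\pi'\psi$. Since $\pi'<0$, (18) holds with
$$\gamma=-\frac{(1-p)\theta}{1-p-\theta\pi'}\in(-\theta,0).$$

### B. Safe spheres

In Theorem 4, take $z\in\lambda\,\partial\|x\|_1$, and assume that $M=\{j:\lambda-|z_j|\ge\eta\}$ omits at most $qm$ indices. Inequality (7) holds with $B=\lambda\|x^\star\|_1-z^\top x^\star\ge\eta\|\Delta_M\|$. If $4L\epsilon\le\kappa\eta$, the same conclusion follows with $\Gamma=2$.

This yields (6) and the limit laws as before. The number of nonzero entries lies between $|\{j:|x_j^\star|\ge\eta\}|$ and $|\{j:|z_j^\star|\ge\lambda-\eta\}|$, so it is $(p+o(1))m$. The upper bound for $\alpha<1/2$ follows from (20).

For $\alpha\ge1/2$, dual feasibility requires a sup-norm bound on $e=A^\top u^t-z^t$. We obtain it by a truncation scheme modeled on [24]. Put $k=\lceil m^{1-\delta/4}\rceil$. By (8) and a union bound, w.h.p. $\|A_S^\top A_S-I\|\le m^{-\delta/16}$ whenever $|S|\le2k$.

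Start from $e^{(0)}=e$. Let $v^{(j)}$ retain the $k$ entries of $e^{(j)}$ of largest modulus, and set $e^{(j+1)}=(I-A^\top A)v^{(j)}$. Then
$$\|v^{(j+1)}\|\le m^{-\delta/16}\|v^{(j)}\|,\qquad \|e^{(j)}-v^{(j)}\|_\infty\le\|v^{(j)}\|/\sqrt k.$$
Let $j_0=\lceil8/\delta\rceil$ and $\bar u=u^t-A\sum_{j<j_0}v^{(j)}$. We have $\|\bar u-u^t\|\le C\|e\|$ and
$$e':=A^\top\bar u-z^t=v^{(j_0)}+\sum_{j\le j_0}(e^{(j)}-v^{(j)}),\qquad \|e'\|_\infty\le Cm^{\delta/8-1/2}\|e\|.$$
The point $\lambda\bar u/(\lambda+\|e'\|_\infty)$ is dual feasible. Since $\|x^{t+1}\|_1=O(m)$, its duality gap with $x^{t+1}$ is $O(\|e\|^2+m\|e'\|_\infty)$, which is $o(1)$ by (20). The correction takes a constant number of rounds, and (20) still holds if the solver stops that much earlier.

### C. Lower bounds

If a minimizer has $x_i^\star=0$, then $u^\star$ equals the dual solution without column $i$, which is independent of $a_i$. So almost surely $|z_i^\star|<\lambda$ for every such $i$. This replaces Lemma 4.

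In Lemma 5, take $S=\{j:|x_j^\star|\ge\eta\}$ and $S_0=\{j:|x_j^{t_0}|\ge3\eta\}$. On $S_1$ we have $z^\star=\lambda\operatorname{sign}(x^{t_0})$. For $k>t_0$, add $\operatorname{sign}(x^{t_0})$ to $W_k$. For $k\le t_0$, add an arbitrary sign vector and include its $3^n$ choices in the union bound. The same proof gives
$$\|A_S^\top u-z_S^\star\|_1\ge\omega\|u\|\qquad\text{for all }u\in U. \tag{25}$$

Let $\kappa_j=-(\lambda-|z_j^\star|)\operatorname{sign}(z_j^\star)$ for $1\le j\le n$, with $\operatorname{sign}(0)=1$. Use the vector $(\kappa_j)$ in place of $z^\star$ in the definitions of $\Pi$ and $h$, and keep $z'=z^\star+h$. Then (23) holds, $h$ vanishes on the support of $x^\star$, and $|z_j'|\le\lambda<|z_i'|$ for $j\ne i$. Condition 2 becomes: $x'$ has the same support and signs as $x^\star$. Under conditions 1–3, $x'$ is optimal among the vectors with $x_i=0$ but is not a minimizer. Returning $i$ is therefore unsafe.

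We have $\|u^\star\|\ge\|z_S^\star\|/L\ge c\sqrt m$. So (25) at $u=P_Uu^\star$ gives $\|u_\perp\|\ge c\omega$, and the construction for $\alpha=0$ is unchanged.

For $\alpha>0$, the left side of (25) is at least $c\omega\sqrt m$ for every $u\in U$. This follows from (25) when $\|u\|$ exceeds a small multiple of $\sqrt m$, and from $\|z_S^\star\|_1=\lambda|S|$ otherwise. By duality, there is $\xi\in\mathbb R^S$ with
$$P_UA\xi=0,\qquad z^{\star\top}\xi=-N^2,\qquad \|\xi\|_\infty\le\frac{CN^2}{\omega\sqrt m}.$$
Use this $\xi$ and $\varepsilon=0$ in (24). Condition 2 holds because $\|d\|_\infty<\eta$ and $d$ is supported on $S$. Conditions 1 and 3 and membership in $\mathcal K_\alpha$ follow exactly as in Appendix D. ∎

## References

[1] L. El Ghaoui, V. Viallon, and T. Rabbani, "Safe feature elimination in sparse supervised learning," Tech. Rep. UC/EECS-2010-126, 2010.

[2] A. Bonnefoy, V. Emiya, L. Ralaivola, and R. Gribonval, "Dynamic screening: Accelerating first-order algorithms for the Lasso and group-Lasso," *IEEE Trans. Signal Process.*, vol. 63, 2015.

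[3] O. Fercoq, A. Gramfort, and J. Salmon, "Mind the duality gap: Safer rules for the Lasso," in *Proc. ICML*, 2015.

[4] E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon, "Gap safe screening rules for sparsity enforcing penalties," *J. Mach. Learn. Res.*, vol. 18, 2017.

[5] C. Elvira and C. Herzet, "Safe squeezing for antisparse coding," arXiv:1911.07508, 2019.

[6] C. F. Dantas, E. Soubies, and C. Févotte, "Accelerating non-negative and bounded-variable linear regression algorithms with safe screening," arXiv:2202.07258, 2022.

[7] H. Yamada and M. Yamada, "Dynamic Sasvi: Strong safe screening for norm-regularized least squares," in *Proc. NeurIPS*, 2021.

[8] T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet, "One to beat them all: 'RYU', a unifying framework for the construction of safe balls," preprint, 2023.

[9] E. Ndiaye, O. Fercoq, and J. Salmon, "Screening rules and its complexity for active set identification," *J. Convex Anal.*, vol. 28, 2021.

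[10] R. Tibshirani *et al.*, "Strong rules for discarding predictors in lasso-type problems," *J. R. Stat. Soc. B*, vol. 74, 2012.

[11] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[12] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

[13] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[14] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101, 2022.

[15] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[16] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

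[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[19] G. Li and Y. Wei, "A non-asymptotic distributional theory of approximate message passing for sparse and robust regression," arXiv:2401.03923, 2024.

[20] M. Grasmair, M. Haltmeier, and O. Scherzer, "Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization," *Commun. Pure Appl. Math.*, vol. 64, 2011.

[21] F. Pedregosa and D. Scieur, "Acceleration through spectral density estimation," in *Proc. ICML*, 2020.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[23] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011, arXiv:0909.4061.

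[24] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
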